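# A Short Proof of Asymptotic Optimality for Two-Stage Importance Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Tan, and Chen (2013) chose the mixture proportions of an importance sampler from a pilot sample. Their main theorem says that the resulting regression and likelihood estimators are asymptotically normal, with the smallest variance available over the permitted proportions. We give a short proof based on a geometric series, the law of large numbers, and the Lindeberg–Feller theorem. The setting is theirs: linearly independent proposals cover the integrand, the importance weights have finite variance, the permitted proportions are bounded away from zero, and the pilot covers the proposals' supports and grows while being a vanishing fraction of the sample. The proof treats any fixed number of proposals and does not need the optimal proportions to be unique.

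KEY WORDS: Central limit theorem; Control variates; Geometric series; Pilot samples.

## 1. INTRODUCTION

Importance sampling (IS) estimates an integral $Z=\int\pi(x)\,dx$ by averaging $\pi/q$ over draws from a proposal density $q$. When no single density follows $\pi$ well, one can draw from several and use their mixture as the denominator (Hesterberg 1995; Veach and Guibas 1995). Owen and Zhou (2000) improved this estimator by regressing on control variates built from the proposals. Tan (2004) derived a maximum likelihood estimator (MLE) with the same asymptotic variance.

That variance depends on the mixture proportions. Li, Tan, and Chen (2013), hereafter LTC, estimated the best proportions from a pilot sample, used them for a second sample, and pooled the two. Their Theorem 1 shows that, to first order, this is as good as knowing the best proportions in advance.

The difficulty is that the pilot is used twice: it is part of the final sample, and it determines the denominator of every weight. LTC's proof, written for two proposals, combines the following tools:

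- convex M-estimation (Haberman 1989);
- Donsker classes (van der Vaart 2000);
- empirical processes with random sample size (van der Vaart and Wellner 1996);
- a central limit theorem with random indices (Chow and Teicher 2003);
- asymptotics for minimizers of convex processes (Hjort and Pollard 1994).

We know of no other proof. He and Owen (2014) studied the convex optimization of the proportions, with numerical estimates based on the second sample alone. Marin, Pudlo, and Sedki (2014) proved consistency for a multistage scheme that pools its samples. Delyon and Portier (2018) proved a martingale central limit theorem for adaptive IS, and noted in their Remark 2 that their method does not apply to mixture weights.

This article gives an elementary proof. We expand the reciprocal of the mixture density in a geometric series, which separates the proportions from the observations. The resulting inequality shows both that the pilot finds a nearly minimal variance and that reusing it has a negligible effect. What remains is a sum of independent terms, given the pilot. We never need the estimated proportions to converge.

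Section 2 recalls the estimators, and Section 3 states the procedure and the theorem. Section 4 treats ratio estimators. Section 5 gives an example in which the estimated proportions have no constant limit. The Appendix contains all proofs.

## 2. REVIEW OF THE ESTIMATORS

Let $q_1,\dots,q_p$, $p\ge2$, be probability densities and let $\pi$ be integrable. For a probability vector $\alpha$, write

$$q_\alpha=\sum_{k=1}^p\alpha_kq_k,\qquad s=\sum_{k=1}^pq_k,\qquad g=(q_2-q_1,\dots,q_p-q_1)^T .$$

We assume throughout that the $q_k$ are linearly independent in $L^1$, since otherwise the inverses below do not exist. We omit $dx$ from integrals.

A *stratified sample* of size $n$ from $q_\alpha$ consists of independent draws, $n\alpha_k$ of them from $q_k$. Noninteger sizes are rounded up or down by a fixed rule that preserves the total.

### 2.1 Control Variates

Owen and Zhou's estimator is

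$$\widehat Z_{\rm Reg}(\alpha)=\frac1n\sum_{i=1}^n\frac{\pi(x_i)-\widehat\beta^Tg(x_i)}{q_\alpha(x_i)},$$

where $\widehat\beta$ is the least squares slope, with intercept, of $\pi/q_\alpha$ on $g/q_\alpha$ over all $n$ observations.

### 2.2 Likelihood Approach

Tan's estimator is

$$\widehat Z_{\rm MLE}(\alpha)=\frac1n\sum_{i=1}^n\frac{\pi(x_i)}{q_\alpha(x_i)+\widehat\zeta^Tg(x_i)},$$

where $\widehat\zeta$ maximizes $\sum_i\log\{q_\alpha(x_i)+\zeta^Tg(x_i)\}$ over those $\zeta$ for which every argument is positive.

For fixed $\alpha$, the asymptotic variance associated with both estimators is

$$\sigma_Z^2(\alpha)=\int\frac{(\pi-\beta_\alpha^Tg)^2}{q_\alpha}-Z^2,\qquad \beta_\alpha=\left(\int\frac{gg^T}{q_\alpha}\right)^{-1}\int\frac{\pi g}{q_\alpha}. \tag{1}$$

We use (1) only as a definition.

## 3. TWO-STAGE PROCEDURE

### 3.1 The Algorithm

Fix $\delta\le1/p$, and let $\Theta$ be the set of probability vectors in $[\delta,1-\delta]^p$. Fix also a probability vector $\gamma$. LTC's procedure has two steps.

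1. *First stage.* Draw a stratified sample $x_1,\dots,x_{n_0}$ from $q_\gamma$. Let $\widehat\alpha$ be any measurable minimizer over $\Theta$ of

$$\widehat\sigma_Z^2(\alpha)=\min_\beta\frac1{n_0}\sum_{i=1}^{n_0}\frac{\{\pi(x_i)-\beta^Tg(x_i)\}^2}{q_\alpha(x_i)q_\gamma(x_i)}. \tag{2}$$

2. *Second stage.* Given the pilot, draw a stratified sample $x_{n_0+1},\dots,x_n$ from $q_{\widehat\alpha}$. Compute $\widehat Z_{\rm Reg}(\widetilde\alpha)$ or $\widehat Z_{\rm MLE}(\widetilde\alpha)$ from all $n$ observations, where

$$\widetilde\alpha=\frac{n_0}n\gamma+\frac{n-n_0}n\widehat\alpha .$$

### 3.2 Theoretical Properties

The conditions are numbered as in LTC.

- (C1) $\pi=0$ wherever $s=0$.
- (C2) $\delta>0$, and $q_\gamma>0$ wherever $s>0$. The second part holds if every $\gamma_k>0$.
- (C3) $\int\pi^2/q_\alpha<\infty$ for some $\alpha\in\Theta$.
- (C4) $n_0\to\infty$ and $n_0/n\to0$.

**Theorem 1** (LTC, Theorem 1). *Suppose that the proposals are linearly independent and that (C1)–(C4) hold. Let $\alpha^*$ be any minimizer of $\sigma_Z^2$ over $\Theta$, and let $\widehat Z$ be either $\widehat Z_{\rm Reg}(\widetilde\alpha)$ or $\widehat Z_{\rm MLE}(\widetilde\alpha)$. Then $\widehat Z$ is well defined with probability tending to one, is consistent, and satisfies*

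$$\sqrt n\,(\widehat Z-Z)\xrightarrow{\mathcal L}N\big(0,\sigma_Z^2(\alpha^*)\big).$$

*Remark 1.* LTC also assume (C5), that $\pi$ is not a linear combination of the proposals. We do not need it, provided $N(0,0)$ is read as a point mass. The integrand may change sign, and $\alpha^*$ may be nonunique or lie on the boundary of $\Theta$.

*Remark 2.* The proof turns on the identity

$$\frac s{q_\alpha}=\sum_{j=0}^\infty\left\{\sum_{k=1}^p(1-\alpha_k)\frac{q_k}s\right\}^j. \tag{3}$$

It holds because the expression in braces equals $1-q_\alpha/s$. When the powers are expanded, each term is a monomial in $1-\alpha$ times a multinomial probability that is free of $\alpha$. A supremum over $\alpha$ can therefore be bounded term by term.

*Remark 3.* The other ingredients come from earlier work. The split of the error by stage is LTC's, and the first-order equivalence of the two estimators is due to Tan (2004). Our treatment of $\widehat\zeta$ is a version of the usual argument for the empirical likelihood multiplier (Owen 1990). Conditioning on a pilot before applying the Lindeberg–Feller theorem is standard; Bourigault et al. (2026) is a recent instance. Bounding an empirical process through a series is also classical (van der Vaart and Wellner 1996, sec. 2.13). Our contribution is to observe that (3), together with convergence of the variance alone, is enough for this problem.

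## 4. EXTENSION TO RATIO ESTIMATORS

Suppose that $Z\ne0$ and that the target is $\mu=Z^{-1}\int h\pi$. Write $\widehat Z[f]$ for either estimator at $\widetilde\alpha$ with integrand $f$, and put $\widehat\mu=\widehat Z[h\pi]/\widehat Z[\pi]$. Following LTC, choose $\widehat\alpha$ by replacing $\pi$ in (2) with $(h-\widehat\mu_0)\pi$, where

$$\widehat\mu_0=\sum_{i\le n_0}\frac{h(x_i)\pi(x_i)}{q_\gamma(x_i)}\Big/\sum_{i\le n_0}\frac{\pi(x_i)}{q_\gamma(x_i)}.$$

Let $Z^2\sigma_\mu^2(\alpha)$ be the variance (1) for the integrand $(h-\mu)\pi$. The same proof gives LTC's Theorem 3, under the support and moment assumptions of their Remark 8.

**Theorem 2.** *If $Z\neq0$ and the assumptions of Theorem 1 hold for both $\pi$ and $h\pi$, then $\sqrt n(\widehat\mu-\mu)\xrightarrow{\mathcal L}N(0,\min_\Theta\sigma_\mu^2)$.*

## 5. AN EXAMPLE

LTC's Lemma 1 asserts that $\sigma_Z^2$ is strictly convex and that $\widehat\alpha$ converges to its minimizer. Both assertions can fail under (C1)–(C5). Take $\delta<1/2$, $\gamma=(1/2,1/2)$, $n_0$ even, and

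$$q_1=\tfrac12 1_{[0,2)},\qquad q_2=\tfrac12 1_{[1,3)},\qquad \pi=\tfrac12 1_{[0,1)}+1_{[1,3/2)}.$$

Then $Z=1$ and, for every $\alpha\in\Theta$,

$$\sigma_Z^2(\alpha)=\min_\beta\left\{\frac{(1+\beta)^2}{2\alpha_1}+\frac{\beta^2}{2\alpha_2}\right\}=\frac12 .$$

Let $A$ be the fraction of the pilot draws from $q_1$ that fall in $[0,1)$. Let $B$ be the fraction of those from $q_2$ that fall in $[2,3)$. When $A,B>0$, criterion (2) equals $(\alpha_1/A+\alpha_2/B)^{-1}$ plus a term free of $\alpha$. Hence $\widehat\alpha_1=1-\delta$ if $A<B$, and $\widehat\alpha_1=\delta$ if $A>B$. Each event has probability tending to $1/2$, so $\widehat\alpha$ has no constant limit. Theorem 1 still gives the limit $N(0,1/2)$.

## 6. SUMMARY

The first-order theory of the two-stage procedure follows from one series inequality and the classical limit theorems for independent variables. The argument needs no empirical process theory, no limit theorem with random indices, and no convexity of the variance. It does not address LTC's higher-order results on the pilot size.

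## APPENDIX. PROOF OF RESULTS

All integrals are over $\{s>0\}$, which loses nothing by (C1). Take $n$ large enough that $n\ge2n_0$, and put $\varepsilon=\delta/2$. Let $K$ be the compact set of probability vectors with all entries at least $\varepsilon$. It contains $\Theta$ and $\widetilde\alpha$, and

$$\varepsilon s\le q_\alpha\le s\qquad(\alpha\in K).$$

By (C3), $\int\pi^2/s<\infty$, and the entries of $g$ are bounded in absolute value by $s$. With $v=(\pi,g^T)^T$, the matrix $M(\alpha)=\int vv^T/q_\alpha$ is therefore continuous on $K$, by dominated convergence. Linear independence gives a $\kappa>0$ such that its lower right block satisfies

$$M_{22}(\alpha)\ge\int gg^T/s\ge2\kappa I .$$

Hence $\beta_\alpha$ and $\sigma_Z^2(\alpha)$ are continuous, and so bounded, on $K$.

Define the residual $e_\alpha=(\pi-\beta_\alpha^Tg)/q_\alpha-Z$. From (1) and $\int g=0$ we get $\int e_\alpha q_\alpha=0$ and $\int e_\alpha g=0$. Each $q_k-q_\alpha$ is a linear combination of the entries of $g$, so

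$$\int e_\alpha q_k=0\quad(k=1,\dots,p),\qquad \int e_\alpha^2q_\alpha=\sigma_Z^2(\alpha). \tag{A.1}$$

Let $q_{k(i)}$ be the proposal that produced $x_i$. The centered sums of the two stages are

$$\nu_0F=\sum_{i\le n_0}\Big\{F(x_i)-\int Fq_{k(i)}\Big\},\qquad \nu_1F=\sum_{i>n_0}\Big\{F(x_i)-\int Fq_{k(i)}\Big\}.$$

**Lemma 1.** *For a fixed function $f$, let $D=\sup_{\alpha\in K}|\nu_0(f/q_\alpha)|$.*

*(a) If $\int|f|q_\gamma/s<\infty$, then $ED=o(n_0)$.*

*(b) If $\int f^2/s<\infty$, then $ED=O(\sqrt{n_0})$.*

*Proof.* In either case $f/s$ is integrable under every proposal used in the pilot. For $m\in\{0,1,\dots\}^p$, put $|m|=\sum_km_k$ and

$$f_m=\frac fs\cdot\frac{|m|!}{m_1!\cdots m_p!}\prod_{k=1}^p\Big(\frac{q_k}s\Big)^{m_k}.$$

The factor multiplying $f/s$ is a multinomial probability, so $|f_m|\le|f|/s$. By (3),

$$\frac f{q_\alpha}=\sum_mf_m\prod_k(1-\alpha_k)^{m_k},$$

with partial sums bounded by $|f|/(\varepsilon s)$. We may thus apply $\nu_0$ term by term, which gives

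$$ED\le\sum_m(1-\varepsilon)^{|m|}\,E|\nu_0f_m|,\qquad\text{where}\quad\sum_m(1-\varepsilon)^{|m|}=\varepsilon^{-p}.$$

In case (a), $E|\nu_0f_m|/n_0$ is bounded uniformly in $m$ and $n_0$. It tends to zero for each $m$, by the $L^1$ law of large numbers in each stratum. Dominated convergence of the series proves (a). In case (b), independence and $q_k\le s$ give $E(\nu_0f_m)^2\le n_0\int f^2/s$ for every $m$. □

Part (a) shows that the pilot finds the minimal variance.

**Lemma 2.** $\sigma_Z^2(\widetilde\alpha)\xrightarrow{P}\sigma_Z^2(\alpha^*)$.

*Proof.* Let $\widehat M(\alpha)$ be the pilot average of $vv^T/(q_\alpha q_\gamma)$. By (C2), its mean is $M(\alpha)+O(1/n_0)$ uniformly on $K$, where the error comes from rounding. Lemma 1(a), applied to the entries of $vv^T/q_\gamma$, gives

$$\sup_{\alpha\in K}\|\widehat M(\alpha)-M(\alpha)\|\xrightarrow{P}0. \tag{A.2}$$

Put $\Psi(M)=M_{11}-M_{12}M_{22}^{-1}M_{21}$. Then $\sigma_Z^2+Z^2=\Psi(M)$, and $\widehat\sigma_Z^2=\Psi(\widehat M)$ whenever $\widehat M_{22}$ is invertible. The map $\Psi$ is uniformly continuous on a neighborhood of the compact set $M(K)$. Since $\widehat\alpha$ minimizes $\widehat\sigma_Z^2$,

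$$0\le\sigma_Z^2(\widehat\alpha)-\sigma_Z^2(\alpha^*)\le2\sup_\Theta|\widehat\sigma_Z^2-\sigma_Z^2-Z^2|\xrightarrow{P}0 .$$

The lemma follows because $\widetilde\alpha-\widehat\alpha=O(n_0/n)$ and $\sigma_Z^2$ is uniformly continuous on $K$. □

From now on write $e=e_{\widetilde\alpha}$ and $u=g/q_{\widetilde\alpha}$. Both functions are determined by the pilot, and $u$ is bounded by a nonrandom constant. For a large nonrandom $C$, the function $W=C(1+|\pi|/s)$ dominates $e$ and the entries of $u$, $uu^T$, and $ue$ in absolute value. It satisfies $\int W^2s<\infty$.

Part (b) of Lemma 1 now reduces both estimators to a sum over the second stage.

**Lemma 3.** *Let $\widehat\alpha$ be any $\Theta$-valued measurable function of the pilot. Then either estimator is well defined with probability tending to one, and*

$$\sqrt n(\widehat Z-Z)=T_n+o_p(1),\qquad\text{where}\quad T_n=\frac1{\sqrt n}\sum_{i>n_0}e(x_i)=O_p(1).$$

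*Proof.* A bar denotes an average over all $n$ observations. Let $F$ be determined by the pilot, with $|F|\le W$. The total number of draws from $q_k$ is within 2 of $n\widetilde\alpha_k$, so

$$\overline F=\int Fq_{\widetilde\alpha}+\frac{\nu_0F+\nu_1F+O(1)}n. \tag{A.3}$$

Here $|\nu_0F|\le\sum_{i\le n_0}\{W(x_i)+\int Ws\}=O_p(n_0)$. Also $\nu_1F=O_p(\sqrt n)$, because given the pilot it has mean zero and variance at most $n\int W^2s$. Thus $\overline F=\int Fq_{\widetilde\alpha}+o_p(1)$. In particular, since $\int eg=0$,

$$\overline{uu^T}=M_{22}(\widetilde\alpha)+o_p(1),\qquad \overline{ue}=o_p(1),\qquad \overline{|e|}=O_p(1). \tag{A.4}$$

By Lemma 1(b), both $\nu_0u$ and $\nu_0e=\nu_0(\pi/q_{\widetilde\alpha})-\beta_{\widetilde\alpha}^T\nu_0u$ are $O_p(\sqrt{n_0})=o_p(\sqrt n)$. By (A.1), $T_n=\nu_1e/\sqrt n=O_p(1)$. Hence (A.3) also gives

$$\overline u=O_p(n^{-1/2}),\qquad \sqrt n\,\overline e=T_n+o_p(1). \tag{A.5}$$

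It remains to show that $\widehat Z-Z=\overline e+o_p(n^{-1/2})$. In both cases we substitute $\pi/q_{\widetilde\alpha}=Z+\beta_{\widetilde\alpha}^Tu+e$.

*Regression.* The least squares formula, (A.4), and (A.5) give

$$\widehat Z_{\rm Reg}-Z=\overline e-\overline u^T\big(\overline{uu^T}-\overline u\,\overline u^T\big)^{-1}\big(\overline{ue}-\overline u\,\overline e\big)=\overline e+o_p(n^{-1/2}).$$

*Likelihood.* The function to be maximized is $\ell(\zeta)=\overline{\log(1+\zeta^Tu)}$. Put $\rho=4\|\overline u\|/\kappa+1/n=O_p(n^{-1/2})$. With probability tending to one, $\overline{uu^T}\ge\kappa I$ and $\rho\sup_x\|u(x)\|\le1/2$. On this event $\ell$ is strictly concave. Since $\log(1+t)\le t-t^2/4$ for $|t|\le1/2$,

$$\ell(\zeta)\le\rho\|\overline u\|-\kappa\rho^2/4<0=\ell(0)\qquad\text{when }\|\zeta\|=\rho .$$

So $\widehat\zeta$ exists, is unique, and satisfies $\|\widehat\zeta\|<\rho$.

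Put $t=\widehat\zeta^Tu$ and $w=1/(1+t)$, so that $0<w\le2$. The score equation is $\overline{wu}=0$, and then $w=1-tw$ gives $\overline w=1$. Using $w=1-t+t^2w$ and (A.4),

$$\widehat Z_{\rm MLE}-Z=\overline{we}=\overline e-\widehat\zeta^T\overline{ue}+\overline{t^2we}=\overline e+o_p(n^{-1/2})+O_p(n^{-1}).\qquad\square$$

*Proof of Theorem 1.* We use the Lindeberg–Feller theorem (van der Vaart 2000, Proposition 2.27). It states that if the variables $Y_{ni}$ in each row are independent and centered, $\sum_iEY_{ni}^2\to\tau^2\ge0$, and $\sum_iEY_{ni}^21\{|Y_{ni}|>\eta\}\to0$ for every $\eta>0$, then $\sum_iY_{ni}\xrightarrow{\mathcal L}N(0,\tau^2)$.

Given the pilot, the terms of $T_n$ are independent, and they are centered by (A.1). The second stage takes $n\widetilde\alpha_k+O(n_0)$ draws from $q_k$. The conditional variance of $T_n$ is therefore $\sigma_Z^2(\widetilde\alpha)+O(n_0/n)$, which tends to $\sigma_Z^2(\alpha^*)$ in probability by Lemma 2. Whatever the pilot, the Lindeberg sum is at most

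$$\int W^2\,1\{W>\eta\sqrt n\}\,s\longrightarrow0 .$$

Place the pilots for all $n$ on one probability space. Every subsequence has a further subsequence along which the conditional variance converges almost surely. Along it, the conditional law of $T_n$ tends to $N(0,\sigma_Z^2(\alpha^*))$ almost surely, and bounded convergence gives the same limit for the unconditional law. Hence $T_n\xrightarrow{\mathcal L}N(0,\sigma_Z^2(\alpha^*))$. Lemma 3 now gives the stated limit, which implies consistency. □

*Proof of Theorem 2.* Let $f=(h-\mu)\pi$, so that $\int f=0$. The law of large numbers in each stratum gives $\widehat\mu_0\xrightarrow{P}\mu$. The proof of (A.2) applies to $v=(f,\pi,g^T)^T$, so the entries of the corresponding pilot matrix are $O_p(1)$ uniformly on $K$. Replacing $f$ by $f-(\widehat\mu_0-\mu)\pi$ therefore changes them by $o_p(1)$ uniformly.

Thus (A.2), and with it Lemma 2, holds for the integrand $f$ with the criterion of Section 4. The proof of Theorem 1 gives $\sqrt n\,\widehat Z[f]\xrightarrow{\mathcal L}N(0,Z^2\min_\Theta\sigma_\mu^2)$, and Lemma 3 gives $\widehat Z[\pi]\xrightarrow{P}Z$. Both estimators are linear in the integrand, so $\widehat\mu-\mu=\widehat Z[f]/\widehat Z[\pi]$. Slutsky's theorem completes the proof. □
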